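# A Sharp Bandwidth Threshold for Set-Expansion Scheduling in Federated Fine-Tuning Over Large Rayleigh Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated fine-tuning (FedFT), an edge server should schedule as many devices as an average delay budget permits. Wang, Zhou, Shi, and Letaief price the delay through a virtual queue and add devices in order of channel gain until the priced objective first decreases. We determine how much this set expansion can be improved. We consider $K\to\infty$ devices with fading that is i.i.d. across devices and rounds, a fixed normalized delay budget, and a normalized bandwidth $B\ge K^{\delta}$ for some $\delta>0$. Under Rayleigh fading, set expansion with the best pricing rule based on past rounds performs, to first order, like an optimal scheduler whose bandwidth is capped at $\sqrt{3K}$. When $B$ is proportional to $K$, it schedules $\Theta(\sqrt K\ln K)$ devices per round on average, whereas a per-round deadline schedules $\Theta(K)$. More generally, we find the exact first-order limit of local search that starts from the empty set and changes at most $\ell$ devices per move, for $\ell\le K^{1-\delta}$ and $B\ge\ell K^\delta$, under fading laws that include Rayleigh, Rician, and Nakagami. Removing the termination test attains the optimum. For a quadratic task with Gaussian gradient noise, the participation loss carries over to the minimax optimality gap.

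## I. Introduction

Low-rank adaptation (LoRA) [2] makes it affordable to personalize a pre-trained foundation model, and FedFT lets edge devices do so without sharing raw data. Over a wireless uplink, each round must wait for the slowest scheduled device. Radio resource management is therefore central to the design of FedFT systems [1], [3].

The authors in [1] proposed a split LoRA framework over frequency division multiple access (FDMA) with an average delay constraint. Using the drift-plus-penalty method [4], they reduced each round to maximizing the number of scheduled devices minus a price times the delay. Their algorithm adds devices from the strongest to the weakest and stops at the first decrease of this objective. It is shown in [1, Theorem 2] to be $\Delta$-optimal in each round. However, the proof takes $\Delta=2K$, while the optimal value lies in $[0,K]$. The actual loss of the algorithm is thus left open.

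Related greedy rules have been studied in other settings. The authors in [5] proved that set expansion is exactly optimal when the penalty is a sum of device energies. The authors in [6] stopped at the first deterioration of a different, latency-dependent objective. The effect of fading on greedy maximal scheduling was characterized in [7]. None of these results covers the penalty in [1], which is a maximum over devices that share a band. To our knowledge, no nontrivial long-term bound is known for its set expansion.

In this paper, we determine the long-term performance of set expansion, and of local search in general, in large networks with i.i.d. fading. There are three difficulties. Firstly, the virtual queue reacts to poor decisions, so a bad example at one price proves nothing about the closed loop. Secondly, the optimal FDMA delay is defined only implicitly, and its increments must be controlled when the band is already full. Thirdly, the algorithm turns out to be idle in almost every round, so the estimates must hold conditionally on a rare event. Our contributions, under Assumptions 1 and 2 below, are as follows.

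- We bound the participation of every local search that starts from the empty set and changes at most $\ell$ devices per move. The bound holds for every pricing rule based on past rounds. Its main tool is a deterministic lemma in which devices hand their subbands to slightly weaker devices.
- We show that set expansion with lookahead $\ell$, driven by the virtual queue, attains this bound including its leading constant. The same loop without the termination test is optimal among all policies.
- Under Rayleigh fading and for fixed $\ell$, we show that local search is asymptotically optimal exactly up to the normalized bandwidth $\sqrt{(2+1/\ell)K}$. For $B=\Theta(K)$, the algorithm of [1] can be improved by a factor $\Theta(\sqrt K/\ln K)$ even when its prices are tuned optimally.

Section II gives the model. Section III formulates the problem and states the converse, and Section IV gives the matching algorithm. Section V treats Rayleigh fading and the learning error. Section VI concludes the paper.

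## II. System Model

### A. Learning Model

As in [1], the server holds shared low-rank matrices $\boldsymbol w^{\rm a}$ with $\Omega^{\rm a}$ entries, and device $k\in\{1,\dots,K\}$ holds a task module $\boldsymbol w^{\rm t}_k$ with $\Omega^{\rm t}$ entries. The global loss is $F=\frac1K\sum_k f_k(\boldsymbol w^{\rm a},\boldsymbol w_k^{\rm t})$. In round $t$, the server schedules a set $S(t)$ of $N(t)$ devices, each of which contributes one stochastic gradient. The per-round problem of [1] rewards $N(t)$, so we measure a policy by the time average of $N(t)$. Section V-B relates this measure to the optimality gap.

### B. Signal Model

Let $g_k(t)=|h_k(t)|^2/\sigma^2$, where $h_k(t)$ is the channel coefficient and $\sigma^2$ is the noise spectral density. Each scheduled device sends $\mu$ bits over a bandwidth $B_k(t)$, with $\sum_kB_k(t)\le B$. The delay is

$$D(t)=\max_{k\in S(t)}\frac{\mu}{B_k(t)\log_2\left(1+g_k(t)/B_k(t)\right)},\tag{1}$$

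and $D(t)=0$ in an idle round. A policy is *feasible* if, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TD(t)\le\bar D.\tag{2}$$

Assumption 1 below fixes the unit of bandwidth, and we choose the unit of time so that $\mu\ln2=1$. Under Rayleigh fading the normalization is $\mathbb E g_k=1$. Thus $B=K$ means that an equal split among all devices gives each an average signal-to-noise ratio of 0 dB.

We call $c=1/g$ the *cost* of a device. Its delay on bandwidth $b$ is $\psi(c,b)=1/\big(b\ln(1+\frac1{cb})\big)$, which is strictly increasing in $c$ and strictly decreasing in $b$. Since $\frac{2x}{2+x}\le\ln(1+x)<x$ for $x>0$,

$$c<\psi(c,b)\le c+\frac1{2b},\qquad \psi(\alpha c,b/\alpha)=\alpha\,\psi(c,b)\quad(\alpha>0).\tag{3}$$

For $d>c$, let $b(c,d)$ be the bandwidth that gives delay $d$. By (3) and the inequality $1+ue^u\ge e^u$ at $u=\ln(d/c)$,

$$b(c,d)\le\min\left\{\frac1{2(d-c)},\ \frac1{d\ln(d/c)}\right\}.\tag{4}$$

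The minimum delay $D(S)$ of a nonempty set $S$ is the root $d$ of $\sum_{k\in S}b(c_k,d)=B$, and $D(\varnothing)=0$. Within a round, we relabel the devices so that $c_1<\dots<c_K$ and write $D_n=D(\{1,\dots,n\})$. Then $D_n$ increases with $n$, and

$$D(S)\ge D_{|S|},\qquad c_n<D_n\le c_n+\frac n{2B}.\tag{5}$$

## III. Problem Formulation

### A. Local Policies

Given a price $\lambda\ge0$, Problem P1 of [1] is to maximize

$$J(S)=|S|-\lambda D(S).\tag{6}$$

Write $J_n=n-\lambda D_n$. By (5), P1 is solved by comparing $J_0,\dots,J_K$, as in the threshold argument of [5]. We ask what is lost by searching only locally.

**Definition 1.** A policy is *$\ell$-local* if it fixes a price $\lambda(t)$ before observing the channels of round $t$, and then returns a set $S$ with the following properties.

- **(L1)** $S$ is empty if every nonempty set of at most $\ell$ devices has $J<0$.
- **(L2)** Adding at most $\ell$ devices to $S$ cannot increase $J$.

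The price may depend on the whole past, on the fading law, and on private randomness. Both properties hold for any search that starts from $\varnothing$, changes at most $\ell$ devices per move, never decreases $J$, and ends at a local optimum. Algorithm 1 of [1] is $1$-local for every choice of its control parameters.

A policy *achieves* $\nu$ if $\liminf_T\frac1T\sum_{t\le T}N(t)\ge\nu$ almost surely. Let $N^\star$ be the supremum of the values achieved by feasible policies. Let $N_\ell$ be the same supremum over feasible $\ell$-local policies.

### B. Assumptions and Converse Results

**Assumption 1.** The gains are i.i.d. across devices and rounds. Their density $f_{\rm g}$ does not depend on $K$ and is continuous and positive on $(0,\infty)$. For some $m,\kappa>0$,

$$f_{\rm g}(x)\sim\kappa x^{m-1}\quad(x\downarrow0),\qquad \ln f_{\rm g}(x)\sim-x\quad(x\to\infty).$$

Here $m$ is the diversity order. Rayleigh fading has $m=\kappa=1$. Rician and Nakagami fading are covered after scaling.

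**Assumption 2.** The constants $\bar D>0$ and $\delta\in(0,1)$ are fixed. The integer $\ell$ and the bandwidth $B$ may depend on $K$, subject to $1\le\ell\le K^{1-\delta}$ and $B\ge\ell K^\delta$.

Unless stated otherwise, asymptotic notation refers to $K\to\infty$, taken after $T\to\infty$. The benchmark for all policies is the familiar uplink sum-rate expression [8],

$$C=C(B)=B\ln(1+K/B).\tag{7}$$

**Lemma 1.** Let Assumptions 1 and 2 hold. If $B=o(K)$, then $N^\star=(1+o(1))\bar DC$, and the upper bound also holds for the limit superior of the average participation. For every $B$, scheduling the largest set that meets the deadline $\bar D$ with equal bandwidths achieves $\Omega(\min\{B,K\})$. In particular, $N^\star=\Theta(K)$ if $B=\Omega(K)$.

*Proof.* See Appendix A.

To describe the limit of local policies, let $I(x)=x-\ell-\ell\ln(x/\ell)$. Define $\Lambda>\ell$ and $H$ by

$$I(\Lambda)=\frac{\ln K}{m+1},\qquad H=\ln\frac K\ell+\frac{\ln K}{(m+1)\ell},\tag{8}$$

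and set

$$x_*=\left(\frac{\kappa K}{\Lambda H}\right)^{1/(m+1)},\qquad R_\ell=\frac K{x_*}.\tag{9}$$

Since $x/2-\ell\ln2\le I(x)\le x$ for $x\ge\ell$, we have for large $K$

$$\Lambda=\Theta(\ell+\ln K),\qquad H=\Theta(\ln K),\qquad K^{\frac{\delta}{m+1}-o(1)}\le x_*\le K^{\frac1{m+1}}.\tag{10}$$

The next lemma is deterministic. It shows that a set can be enlarged cheaply whenever the costs have no sparse stretch, even though the set already uses the whole band.

**Lemma 2 (Subband handover).** Let $0<\varepsilon<1$ and $Bv\ge\ell/(2\varepsilon)$. Suppose that every interval $(x,x+(1-\varepsilon)v]$ with $(1-\varepsilon)c_1\le x\le z$ contains at least $\ell$ costs. Then every nonempty set $S$ whose costs are at most $z$ can be enlarged by $\ell$ devices so that its delay increases by at most $v$.

*Proof.* See Appendix B.

Let $\mathcal E_\lambda=\{\max_{1\le j\le\ell}J_j\ge0\}$ be the event that the search can leave the empty set, and let $p(\lambda)=\mathbb P(\mathcal E_\lambda)$. For $s\in(0,1)$, put

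$$H_s=\ln\frac K\ell+\frac{s\ln K}\ell,\qquad z_s=\left(\frac{\kappa K}{\Lambda H_s}\right)^{1/(m+1)}.$$

**Lemma 3 (Overshoot).** Let Assumptions 1 and 2 hold, and fix $s,\eta\in(0,1)$. The following statements hold uniformly over the prices with $p(\lambda)\ge K^{-s}$.

1. $\lambda\le(1+o(1))\,\ell H_s$.
2. Conditionally on $\mathcal E_\lambda$, with probability $1-o(1)$, every set satisfying (L2) contains a device of cost greater than $(1-\eta)z_s$.

*Proof.* See Appendix C.

The covering step in this proof follows the argument used in [9] for the core of a power-law sample. The equation for $\Lambda$ is of the type that governs maximal $k$-spacings [10]. Combining Lemmas 1 and 3 gives the converse.

**Theorem 1.** Under Assumptions 1 and 2, every feasible $\ell$-local policy satisfies, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TN(t)\le(1+o(1))\,\bar D\min\{C,R_\ell\},\tag{11}$$

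where the $o(1)$ term does not depend on the policy.

*Proof.* See Appendix D.

Three observations explain this bound.

- **No price works well.** For $\ell=1$, the first device must pay for its whole delay, so the search rarely starts unless $\lambda=O(\ln K)$. Later devices pay only for increments. At such a price the search continues into deep fades, and the budget then forces almost all rounds to be idle.
- **Additional bandwidth stops helping.** The quantity $R_\ell$ does not depend on $B$. If $B/R_\ell\to\infty$, the deadline rule of Lemma 1 beats every $\ell$-local policy by an unbounded factor. This rule is the equal-bandwidth benchmark of [1].
- **Lookahead must be nearly linear.** For $B=\Omega(K)$, the loss is at least of order $x_*$. By (10), it is polynomial in $K$ for every $\ell\le K^{1-\delta}$.

## IV. Matching Online Algorithm

### A. Set Expansion With Lookahead

**Algorithm 1.** Set $Q(0)=0$. In each round $t=1,2,\dots$, perform the following steps.

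1. Set $\lambda(t)=Q(t-1)/\sqrt t$, sort the devices by cost, and set $n=0$.
2. While $J_{n+j}\ge J_n$ for some $1\le j\le\min\{\ell,K-n\}$, increase $n$ by the smallest such $j$.
3. Schedule devices $1,\dots,n$ with bandwidths $b(c_k,D_n)$.
4. Set $Q(t)=\max\{0,\,Q(t-1)+D_n-\bar D\}$.

For $\ell=1$, this is the set expansion of [1] with the queue recursion [1, Eq. (18)] and control parameter $\zeta(t)=t^{-1/2}$. For $\ell=K$, there is no early termination and P1 is solved exactly.

Call $n$ a *stopping index* if $J_{n+j}<J_n$ for all $1\le j\le\min\{\ell,K-n\}$. An index skipped in Step 2 is not a stopping index, so Step 2 returns the first one. Hence, for fixed channels, the returned size and delay are nonincreasing in $\lambda$. The returned set has $J\ge0$, so its delay is at most $K/\lambda$. By (5), the algorithm is $\ell$-local.

### B. Performance Analysis

Let $\bar n(\lambda)$ and $\bar d(\lambda)$ be the expected size and delay returned by Step 2 at a constant price $\lambda>0$. The following lemma adapts standard virtual-queue reasoning [4]. We include a proof because Step 2 need not maximize $J$ and $D_K$ may have infinite mean.

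**Lemma 4.** Let Assumption 1 hold. Fix $K$, $B$, and $1\le\ell\le K$, and suppose $\mathbb ED_K>\bar D$. Then Algorithm 1 is feasible, and it achieves $\bar n(\lambda)$ for every $\lambda>0$ with $\bar d(\lambda)<\bar D$. For $\ell=K$, it achieves $N^\star$.

*Proof.* See Appendix E.

It remains to locate the first stopping index. Let $X=\max\{x_*,K/C\}$, so that $K/X=\min\{C,R_\ell\}$.

**Lemma 5 (Stopping).** Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,1/6)$. Suppose $\lambda\ge(1-o(1))\ell H$ and $\lambda=O(\ell\ln K)$. Then Step 2 returns a delay of at most $(1+4\gamma)X$ with probability at least $1-\exp(-K^{\Omega(1)})$.

*Proof.* See Appendix F.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 is feasible for large $K$ and achieves $(1-o(1))\bar D\min\{C,R_\ell\}$. Consequently,

$$N_\ell=(1+o(1))\,\bar D\min\{C,R_\ell\}.\tag{12}$$

With lookahead $K$ in place of $\ell$, the algorithm achieves $N^\star$ for all large $K$.

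*Proof.* See Appendix G.

## V. Case Studies

### A. Rayleigh Fading

**Corollary 1.** Consider i.i.d. Rayleigh fading under Assumption 2. For fixed $\ell$, let $B^{\rm c}_\ell=\sqrt{(2+1/\ell)K}$. Then

$$N_\ell=(1+o(1))\,\bar D\,C\big(\min\{B,B_\ell^{\rm c}\}\big),\tag{13}$$

and $N_\ell/N^\star\to1$ if and only if $\limsup B/B^{\rm c}_\ell\le1$. If $B=\Omega(K)$, then

$$N_1=\Big(\frac{\sqrt3}2+o(1)\Big)\bar D\sqrt K\ln K,\qquad \frac{N^\star}{N_1}=\Theta\Big(\frac{\sqrt K}{\ln K}\Big),$$

and $N_\ell=\Theta\big(\sqrt{K(\ell+\ln K)\ln K}\big)$ for every $\ell$ allowed by Assumption 2.

*Proof.* Here $R_\ell=\sqrt{K\Lambda H}$. For fixed $\ell$, we have $\Lambda\sim\frac12\ln K$ and $H\sim(1+\frac1{2\ell})\ln K$. Thus $R_\ell\sim\frac12B^{\rm c}_\ell\ln K\sim C(B^{\rm c}_\ell)$. Both $C$ and $N^\star$ are nondecreasing in $B$, and $C(aB^{\rm c}_\ell)\sim aR_\ell$ for fixed $a>0$. The claims follow from Lemma 1, (10), and (12). ∎

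The threshold for the algorithm of [1] is therefore $\sqrt{3K}$. A larger fixed lookahead lowers it toward $\sqrt{2K}$. Lookahead lets the search start at a higher price, but it also carries the search across wider gaps between weak devices, and the second effect is slightly stronger.

### B. Optimality Gap

Consider the losses

$$f_k=\tfrac L2\|\boldsymbol w^{\rm a}-\boldsymbol u\|^2+\tfrac L2\|\boldsymbol w_k^{\rm t}-\boldsymbol u_k\|^2$$

with unknown $\boldsymbol u,\boldsymbol u_1,\dots,\boldsymbol u_K$. Each participation yields one gradient with independent $\mathcal N(0,\phi^2)$ noise in every entry. This task meets the smoothness, unbiasedness, variance, and Polyak–Łojasiewicz conditions of [1]. For a schedule that does not depend on the gradients, let $G_T$ be the minimax expected optimality gap after $T$ rounds, conditional on the schedule. The minimum is over all learning rules.

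**Corollary 2.** Let Assumptions 1 and 2 hold, and put $V=\phi^2(\Omega^{\rm a}+K\Omega^{\rm t})/(2L)$. Every feasible $\ell$-local policy that does not depend on the gradients satisfies, almost surely,

$$\liminf_{T\to\infty}TG_T\ge\frac{(1-o(1))\,V}{\bar D\min\{C,R_\ell\}}.\tag{14}$$

Algorithm 1 attains this bound within a factor $1+o(1)$. With lookahead $K$ and $K$ large, it gives $TG_T\to V/N^\star$.

*Proof.* A gradient of $f_k$ is equivalent to an observation of $(\boldsymbol u,\boldsymbol u_k)$ with noise variance $\phi^2/L^2$ per entry. Let device $k$ participate $n_k$ times. Sample means are minimax for Gaussian means under quadratic loss, so

$$G_T=\frac{\phi^2}{2L}\left(\frac{\Omega^{\rm a}}{\sum_kn_k}+\frac1K\sum_k\frac{\Omega^{\rm t}}{n_k}\right)\ge\frac V{\sum_kn_k}.$$

Theorem 1 gives (14). Under Algorithm 1, the scheduled set is uniform given its size and the past. The martingale strong law then gives $n_k=\frac1K\sum_jn_j+o(T)$, so the inequality is asymptotically tight. Theorem 2 completes the proof. ∎

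Under Rayleigh fading with $B=\Theta(K)$, removing the termination test thus reduces this gap by a factor $\Theta(\sqrt K/\ln K)$.

## VI. Conclusion

We determined the first-order participation of local search for delay-constrained FedFT in large networks with i.i.d. fading. Under Rayleigh fading and Assumption 2, optimally priced set expansion is asymptotically optimal up to the normalized bandwidth $\sqrt{3K}$ and gains nothing to first order beyond it. When the bandwidth is proportional to $K$, a polynomial loss remains under any pricing based on past rounds and any lookahead up to $K^{1-\delta}$. Comparing all $K+1$ threshold sets removes the loss. These results are asymptotic at a fixed normalized delay budget. They do not cover persistent differences in path loss, and they do not contradict the experiments with $K=20$ in [1].

## Appendix

Write $M=K/\ell$. An event is *negligible* if its probability is at most $\exp(-K^{\Omega(1)})$. By Assumption 1, $\ln\mathbb P(g>y)\sim-y$ as $y\to\infty$. The cost density $q(c)=c^{-2}f_{\rm g}(1/c)$ is continuous and positive, with

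$$q(c)\sim\kappa c^{-m-1}\quad(c\to\infty),\qquad\ln q(c)\sim-1/c\quad(c\downarrow0).\tag{15}$$

By the Chernoff bound, a binomial variable with mean $\nu\ge\ell$ is at most $\ell$ with probability at most $e^{-I(\nu)}$.

For a fixed price, $J_0,\dots,J_K$ are almost surely distinct. Indeed, given $c_1,\dots,c_{n-1}$, the cost $c_n$ has a density and $D_n$ is strictly increasing in $c_n$. By dominated convergence, $p$, $\bar n$, and $\bar d$ are therefore continuous on $(0,\infty)$.

### A. Proof of Lemma 1

In a nonempty round, (1) and Jensen's inequality give

$$\frac{N(t)}{D(t)}\le\sum_{k\in S(t)}B_k\ln\Big(1+\frac{g_k}{B_k}\Big)\le B\ln\Big(1+\frac1B\sum_{k=1}^Kg_k\Big).$$

By Chebyshev's inequality, $\sum_kg_k>2K\,\mathbb Eg$ with probability $O(1/K)$. By the strong law, such rounds contribute $O(1)$ to the average participation. Its limit superior is thus at most $\bar DB\ln(1+2K\,\mathbb Eg/B)+O(1)$, which is $(1+o(1))\bar DC$ for $B=o(K)$.

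For the reverse bound, fix $\varepsilon>0$ and let $d=\psi(1/\varepsilon,B/K)$, which tends to infinity. In each round, with probability $\bar D/d$, serve every device with $g_k\ge\varepsilon$ on bandwidth $B/K$, and otherwise stay idle. This policy is feasible and achieves

$$\mathbb P(g\ge\varepsilon)\,\bar DB\ln(1+\varepsilon K/B)\sim\mathbb P(g\ge\varepsilon)\,\bar DC.$$

Now let $\varepsilon\downarrow0$.

Finally, by (3), any $n\le\bar DB$ devices with costs at most $\bar D/2$ meet the deadline with equal bandwidths. With probability $1-o(1)$, there are $\Omega(K)$ such devices. ∎

### B. Proof of Lemma 2

Applying the hypothesis at the largest cost in $S$ shows that at least $\ell$ devices lie outside $S$. Add the $\ell$ cheapest of them, and let $a$ be the largest added index. The enlarged set consists of $\{1,\dots,a\}$ and the members of $S$ with index above $a$.

Let $d=D(S)$. The set $S$ has exactly $a-\ell$ members in $\{1,\dots,a\}$, and its $k$-th cheapest member has cost at least $c_k$. Hence $c_k<d$ and $c_k\le z$ for $k\le a-\ell$, and

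$$\sum_{k\le a-\ell}b(c_k,d)+\sum_{k\in S,\,k>a}b(c_k,d)\le B.$$

Let $\alpha=1+v/d$, and let $i$ be the number of indices $k\le a-\ell$ with $c_k\le(1-\varepsilon)d$. We allocate the band to three groups.

1. Each device $k\le i$, and each $k\in S$ with $k>a$, receives $b(c_k,d)/\alpha$. By (3), its delay is at most $\alpha d=d+v$.
2. For $i<k\le a-\ell$, device $k+\ell$ receives $b(c_k,d)/\alpha$. The hypothesis at $x=c_k$ gives $c_{k+\ell}\le c_k+(1-\varepsilon)v\le\alpha c_k$. By (3), its delay is also at most $d+v$.
3. Devices $i+1,\dots,i+\ell$ share the remaining bandwidth equally. Each receives at least
$$\frac{B(1-1/\alpha)}\ell=\frac{Bv}{\ell(d+v)}\ge\frac1{2\varepsilon(d+v)}.$$

For the third group, apply the hypothesis at $x=c_i$ if $i\ge1$, and at $x=(1-\varepsilon)c_1$ if $i=0$. In both cases $x\le(1-\varepsilon)d$, so $c_{i+\ell}\le(1-\varepsilon)(d+v)$. By (3), the delays in this group are at most $(1-\varepsilon)(d+v)+\varepsilon(d+v)=d+v$. ∎

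### C. Proof of Lemma 3

*Step 1: The price.* For every $\beta\in(0,1)$, there is $A\ge1$ such that $\mathbb P(g>y)\le Ae^{-(1-\beta)y}$ for all $y\ge0$. On $\mathcal E_\lambda$, (5) shows that at least $j$ gains exceed $\lambda/j$ for some $j\le\ell$. Therefore

$$K^{-s}\le p(\lambda)\le\sum_{j=1}^\ell\binom KjA^je^{-(1-\beta)\lambda}\le(eAM)^\ell e^{-(1-\beta)\lambda}.$$

This gives $(1-\beta)\lambda\le\ell\,(H_s+\ln(eA))$. Since $H_s\to\infty$ and $\beta$ is arbitrary, the first statement follows.

*Step 2: Reduction to windows.* Fix $\varepsilon>0$ sufficiently small in terms of $s,\eta,\delta$. Put $v=(1-\varepsilon)/H_s$ and $z=(1-\eta)z_s$. For large $K$, we have $\lambda v<\ell$ and $Bv\ge\ell/(2\varepsilon)$.

On $\mathcal E_\lambda$, the empty set almost surely violates (L2), because there are no ties. If the interval hypothesis of Lemma 2 holds, every nonempty set with costs at most $z$ also violates (L2), since its objective can be raised by at least $\ell-\lambda v>0$. It suffices to verify that hypothesis with conditional probability $1-o(1)$.

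We have $\mathbb P(c_1<1/(2\ln K))\le K^{-1+o(1)}=o(p(\lambda))$, so we may assume $c_1\ge1/(2\ln K)$. For $i\ge0$, define

$$x_i=\frac{1-\varepsilon}{2\ln K}+i\varepsilon v,\qquad W_i=(x_i,\ x_i+(1-2\varepsilon)v],$$

and keep the windows $W_i$ with $x_i\le z+\varepsilon v$. Every interval in the hypothesis contains one of them. There are at most $K^{1/(m+1)+o(1)}$ windows. We show that each contains at least $\ell$ costs.

*Step 3: Windows with $x_i\le1$.* The right endpoint $y$ of any window satisfies

$$y\ln M\ge(1-3\varepsilon)\left(\frac{\ln M}{2\ln K}+\frac{\ln M}{H_s}\right).$$

If $\ell\le\ln K$, the last factor is at least $\frac12+\frac1{1+s}-o(1)$. If $\ell>\ln K$, it is at least $\frac\delta2+1-o(1)$. Both limits exceed one. For small $\varepsilon$, there is thus a constant $\rho>0$ such that $y\ge(1+2\rho)/\ln M$ and $\rho/\ln M\le(1-2\varepsilon)v$.

Each window with $x_i\le1$ then contains an interval of length $\rho/\ln M$ inside $[(1+\rho)/\ln M,\,2]$. On that range, (15) gives $q\ge M^{-1/(1+\rho)-o(1)}$. The expected number of costs in the window is at least

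$$\ell M^{\rho/(1+\rho)-o(1)}\ge\ell K^{\Omega(1)}.$$

By the Chernoff bound, the event that one of these windows has fewer than $\ell$ costs is negligible. It remains so after conditioning on $\mathcal E_\lambda$.

*Step 4: Windows with $x_i>1$.* Condition on $c_1,\dots,c_\ell$, which determine $\mathcal E_\lambda$. Since $\ell=o(K)$, the event $c_\ell>1$ is negligible, and we discard it. The other $K-\ell$ costs form an i.i.d. sample whose density is at least $q$ on $(1,\infty)$. By (15), the minimum of $q$ on $[1,z+v]$ is $(1+o(1))\kappa z^{-m-1}$. Each window count is therefore binomial with mean at least

$$(1-o(1))\,K(1-2\varepsilon)v\,\kappa z^{-m-1}=(1-o(1))\frac{(1-2\varepsilon)(1-\varepsilon)}{(1-\eta)^{m+1}}\,\Lambda\ge(1+\varepsilon)\Lambda.$$

Using $\Lambda\ge\ell$ and $\Lambda\ge I(\Lambda)$, we obtain

$$I((1+\varepsilon)\Lambda)=I(\Lambda)+\varepsilon\Lambda-\ell\ln(1+\varepsilon)\ge\big(1+\varepsilon-\ln(1+\varepsilon)\big)\frac{\ln K}{m+1}.$$

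The Chernoff bound and a union bound over the windows give a failure probability of $K^{-\Omega(1)}$. The windows do not depend on $\lambda$, so all estimates are uniform. ∎

### D. Proof of Theorem 1

Fix $\eta>0$ such that $s=\frac1{m+1}+\eta<1$. Then $H_s\le(1+\eta)^{m+1}H$, so $z_s\ge(1-\eta)x_*$. Let $z=(1-\eta)^2x_*$.

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past and on $\lambda(t)$. By (L1), $\mathbb E_tN(t)\le Kp(\lambda(t))$. If $p(\lambda(t))\ge K^{-s}$, then Lemma 3 and (3) give $\mathbb P_t(D(t)>z)\ge(1-o(1))p(\lambda(t))$. Hence, at every price,

$$\mathbb E_tN(t)\le K^{1-s}+(1+o(1))\,K\,\mathbb P_t(D(t)>z).$$

By (2), the rounds with $D(t)>z$ have upper density at most $\bar D/z$. The strong law for bounded martingale differences yields, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}N(t)\le K^{1-s}+(1+o(1))\frac{\bar DR_\ell}{(1-\eta)^2}.$$

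By (10), $K^{1-s}=o(R_\ell)$. Since $\eta$ is arbitrary, the bound $(1+o(1))\bar DR_\ell$ follows.

Finally, $C\ge\min\{B,K\}\ln2$ and $R_\ell=o(K)$. Along any subsequence with $C<R_\ell$, we thus have $B=o(K)$, and Lemma 1 gives the bound $(1+o(1))\bar DC$. ∎

### E. Proof of Lemma 4

Here $K$ is fixed, and $O(\cdot)$ refers to $t\to\infty$ with possibly random constants. We have $\bar d(\lambda)\to\mathbb ED_K$ as $\lambda\downarrow0$, and $\bar d(\lambda)\le K/\lambda$. Choose any $\lambda_1,\lambda_2>0$ with $\bar d(\lambda_1)>\bar D>\bar d(\lambda_2)$.

Let $Y_i(t)$ be the delay that Step 2 would return in round $t$ at price $\lambda_i$. Each sequence is i.i.d. and bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, there is $a>0$ such that, almost surely and uniformly in $0\le u\le t$,

$$\sum_{j=u+1}^t(Y_1(j)-\bar D)\ge a(t-u)-O(\ln t),\qquad\sum_{j=u+1}^t(Y_2(j)-\bar D)\le O(\ln t).$$

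Let $u\le t$ be the last round with $\lambda(u)\ge\lambda_1$, or $u=0$ if there is none. In rounds $u+1,\dots,t$, the delay is at least $Y_1$. Since $\sqrt t-\sqrt u\le(t-u)/\sqrt t$,

$$Q(t)\ge\lambda_1\sqrt u-\bar D+a(t-u)-O(\ln t)\ge\lambda_1\sqrt t-O(\ln t).$$

Thus $\lambda(t)\ge\lambda_1/2$ eventually, and $\sup_tD(t)<\infty$ almost surely.

Next, let $u\le t$ be the last round with $\lambda(u)\le\lambda_2$, which exists because $\lambda(1)=0$. Then $Q(u)\le\lambda_2\sqrt u+O(1)$, and the delays in rounds $u+1,\dots,t$ are at most $Y_2$. The queue recursion gives

$$Q(t)\le Q(u)+\max_{u\le u'\le t}\sum_{j=u'+1}^t(Y_2(j)-\bar D)\le\lambda_2\sqrt t+O(\ln t).$$

Feasibility follows from $\sum_{t\le T}D(t)\le T\bar D+Q(T)$. Moreover, $\limsup_t\lambda(t)\le\lambda_2$. Monotonicity in the price, the strong law, and continuity of $\bar n$ show that the algorithm achieves $\bar n(\lambda_2)$.

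For $\ell=K$, let $\lambda^*=\inf\{\lambda:\bar d(\lambda)<\bar D\}>0$. By continuity, $\bar d(\lambda^*)=\bar D$ and the algorithm achieves $\bar n(\lambda^*)$. Every policy satisfies

$$N(t)\le\lambda^*D(t)+\max_n(n-\lambda^*D_n).$$

The last term is bounded and i.i.d. across rounds, with mean $\bar n(\lambda^*)-\lambda^*\bar D$. Averaging and using (2) gives $N^\star\le\bar n(\lambda^*)$. ∎

### F. Proof of Lemma 5

Fix an integer $r$ such that $r'=r+\lceil1+2/\gamma\rceil\le(1+\gamma)r$. Let $\theta=\ell/(r\lambda)$, so that $\theta=\Theta(1/\ln K)$ and $\theta\le(1+o(1))/(rH)$.

Pack the interval $((1+3\gamma)X,(1+4\gamma)X]$ with $\Theta(X\ln K)$ disjoint *blocks*, each made of $r'$ consecutive cells of length $\theta$. A block is *sparse* if each of its cells contains at most $(1-\gamma)\ell/r$ costs.

*Step 1: A sparse block exists.* By (9) and (15), the expected count in any cell is at most

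$$(1+o(1))\frac{\Lambda}{r(1+3\gamma)^{m+1}}\le(1-2\gamma)\frac\Lambda r.$$

Replace the number of devices by a Poisson variable of mean $K$, which makes the cell counts independent. This variable equals $K$ with probability at least $1/(e\sqrt K)$, so negligible events remain negligible in the original model.

If $\ell>\ln^2K$, then $\Lambda\sim\ell$ by (8). Chebyshev's inequality shows that each block is sparse with probability $1-o(1)$. There are $K^{\Omega(1)}$ blocks.

If $\ell\le\ln^2K$, put $\nu=(1-\gamma)\Lambda/r$ and $y=(1-\gamma)\ell/r$. By Stirling's formula, a cell has at most $y$ costs with probability at least

$$e^{-\nu}\frac{\nu^{\lfloor y\rfloor}}{\lfloor y\rfloor!}\ge\exp\Big(-\nu+y+y\ln\frac\nu y-O(\ln\nu)\Big)=\exp\Big(-\frac{(1-\gamma)I(\Lambda)}r-O(\ln\ln K)\Big).$$

A block is therefore sparse with probability at least $K^{-(1-\gamma^2)/(m+1)-o(1)}$. In this case, there are at least $K^{1/(m+1)-o(1)}$ blocks.

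In both cases, the expected number of sparse blocks is $K^{\Omega(1)}$. By independence, the absence of a sparse block is negligible.

*Step 2: The devices before a block fit in the band.* Let $x$ be the left endpoint of a block, and let $d=x+\theta$. Serving all devices of cost at most $x$ within delay $d$ requires the bandwidth

$$Z=\sum_kb(c_k,d)\,\mathbf 1\{c_k\le x\}.$$

Fix $\beta\in(0,1)$ and split the range of costs at $d^\beta$ and $d/2$. By (4) and (15),

$$\frac{\mathbb EZ}K\le\frac1{(1-\beta)d\ln d}+O(d^{-1-m\beta})+O\Big(d^{-m-1}\ln\frac d\theta\Big).$$

Since $d\ge K^{\Omega(1)}$ and $\beta$ is arbitrary, $\mathbb EZ\le(1+o(1))K/(d\ln d)$.

The inequality $X\ge K/C=(K/B)/\ln(1+K/B)$ and the fact that $X\to\infty$ imply $K/B\le(1+o(1))X\ln X$. As $d\ge(1+3\gamma)X$, we obtain $\mathbb EZ\le(1+o(1))B/(1+3\gamma)$.

Before sorting, the summands of $Z$ are independent and lie in $[0,1/(2\theta)]$. The Chernoff bound gives $\mathbb P(Z>B)\le e^{-\Omega(B\theta)}$. Thus, outside a negligible event, $Z\le B$ for all blocks simultaneously.

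*Step 3: A sparse block stops the search.* Take a sparse block with left endpoint $x$, and let $n_0$ be the number of costs at most $x$. By the preceding step, $D_{n_0}\le x+\theta$. If $c_n$ lies in the $i$-th cell of the block, then $n-n_0\le i(1-\gamma)\ell/r$ and $D_n>x+(i-1)\theta$. Since $\lambda\theta=\ell/r$,

$$J_n-J_{n_0}<\frac\ell r(2-\gamma i).$$

Let $n^*$ be the largest maximizer of $J_n$ among $n_0$ and the indices whose costs lie in the block. Either $n^*=n_0$, or $c_{n^*}$ lies in a cell with $i<2/\gamma$. In both cases, $J_{n^*}\ge J_{n_0}$ gives

$$D_{n^*}\le D_{n_0}+\frac{n^*-n_0}\lambda\le x+\Big(1+\frac2\gamma\Big)\theta.$$

Suppose that $J_{n^*+j}\ge J_{n^*}$ for some $1\le j\le\ell$. Then

$$x<c_{n^*+j}<D_{n^*+j}\le D_{n^*}+\ell/\lambda\le x+r'\theta.$$

So $c_{n^*+j}$ lies in the block, which contradicts the choice of $n^*$. Hence $n^*$ is a stopping index, and the returned delay is at most $D_{n^*}\le(1+4\gamma)X$. ∎

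### G. Proof of Theorem 2

Fix $\gamma\in(0,1/6)$. The function $p$ decreases continuously from one to zero, so for large $K$ we can choose $\lambda$ with

$$p(\lambda)=\frac{\bar D}{(1+5\gamma)X}.$$

By (10) and $K/C=O(K^{1-\delta})$, we have $p(\lambda)\ge K^{-s}$ for some fixed $s<1$. Lemma 3 gives $\lambda=O(\ell\ln K)$.

We claim that $\lambda\ge(1-o(1))\ell H$. Otherwise, $\lambda\le\ell H/(1+2\varepsilon)$ along a subsequence, for some $\varepsilon>0$. If at least $\ell$ gains exceed $H/(1+\varepsilon)$, then (5) gives

$$D_\ell\le\frac{1+\varepsilon}H+\frac\ell{2B}\le\frac{1+2\varepsilon}H,$$

and $\mathcal E_\lambda$ occurs. Each gain exceeds this level with probability $\pi=e^{-H/(1+\varepsilon)+o(H)}$. Passing to a further subsequence leaves two cases.

- If $\ell\to\infty$, then $H\sim\ln M$ and $K\pi/\ell\to\infty$. Thus $p(\lambda)\to1$, which contradicts $X\to\infty$.
- If $\ell$ is constant, split the devices into $\ell$ groups of nearly equal size and require one such gain in each. This gives $p(\lambda)=\Omega(\min\{1,K\pi\}^\ell)$. Since $(Ke^{-H})^\ell=\ell^\ell K^{-1/(m+1)}$, we get $p(\lambda)\ge K^{-1/(m+1)+\Omega(1)}$. This contradicts $p(\lambda)\le\bar D/x_*=K^{-1/(m+1)+o(1)}$.

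The claim follows, and Lemma 5 applies. The delay is zero outside $\mathcal E_\lambda$ and never exceeds $K/\lambda$. For large $K$, therefore,

$$\bar d(\lambda)\le p(\lambda)(1+4\gamma)X+\frac K\lambda\exp(-K^{\Omega(1)})<\bar D.$$

The returned set consists of the cheapest devices. By Lemma 3 with $\eta=1/2$, it contains every device of cost at most $z_s/2$ with probability $1-o(1)$, conditionally on $\mathcal E_\lambda$. Since $z_s\to\infty$, Hoeffding's inequality shows that there are $(1-o(1))K$ such devices outside a negligible event. Hence

$$\bar n(\lambda)\ge(1-o(1))Kp(\lambda)=\frac{1-o(1)}{1+5\gamma}\,\bar D\min\{C,R_\ell\}.$$

Finally, $\mathbb ED_K\ge\mathbb Ec_K>\bar D$ for large $K$, so Lemma 4 applies with lookahead $\ell$ and with lookahead $K$. Since $\gamma$ is arbitrary, the achievability claims follow, and Theorem 1 gives (12). ∎
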